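# The Solution Path of p-Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the second eigenvector of the graph $p$-Laplacian, and the clustering obtained from it, change as $p$ moves between 2 and 1. We show that on a 2-connected graph with generic weights no vertex changes its sign along a continuous path of local minimizers, so that every sign change requires a jump. We then prove that the path can be exponentially complicated in any interval of exponents. A weighted graph on $n$ vertices can have $\Omega(2^n/\sqrt n)$ different $p$-spectral clusterings, which is optimal up to a factor $O(\sqrt n)$. On an unweighted regular graph of bounded degree, the clustering can alternate $2^{\Omega(n)}$ times between two pairings of four large groups of vertices. Moreover, every sequence of bisections generated by a Boolean circuit is produced, in the prescribed order, by an unweighted graph of polynomial size.

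## 1. Introduction

Bühler and Hein (2009) introduced $p$-spectral clustering, which partitions a graph by thresholding the second eigenvector of the graph $p$-Laplacian. The case $p=2$ is ordinary spectral clustering, and they proved that the resulting Cheeger cut becomes optimal as $p\to1$. The eigenvector minimizes a non-convex functional. They therefore compute it by continuation, lowering $p$ step by step from 2 in the hope that nearby exponents have nearby minimizers, at least locally. Later methods use the same strategy (Pasadakis et al., 2022).

In this paper we ask what the path followed by this scheme looks like. When is it continuous, how often can it jump, and which sequences of clusterings can it produce?

Our first result is that for $p<2$ a local minimizer cannot vanish at a vertex unless its zeros separate the positive from the negative vertices. On 2-connected graphs with generic weights, a continuous path therefore keeps the signs with which it started. Next we show that the path of one weighted graph can visit almost half of all bisections. Our main result is that exponential behavior needs neither weights nor large degrees. The $p$-eigenvector equation of an unweighted regular graph can extract binary digits from the exponent, evaluate a circuit on them, and display the result as the clustering.

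The dependence on $p$ has mostly been studied for eigenvalues. Amghibech (2003) and Zhang (2021) proved monotonicity properties, and Zhang showed that the min-max eigenvalues are locally Lipschitz in $p$. The closest work is that of Colbrook (2026). He proved that the range of exponents splits into finitely many pieces on which the eigenvalues are continuous and the eigenvector sets keep their topological type. He also showed that for fixed $p\neq2$ a weighted complete graph can have exponentially many eigenvalues. That count concerns all critical points at one exponent, whereas we count changes of the global minimizer, for which we know of no earlier lower bound. Exponentially long solution paths are known for parametric cuts (Carstensen, 1983), support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012). Those examples use exponentially graded coefficients, which an unweighted graph does not have.

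Section 2 fixes the notation. In Section 3, we show that sign changes force jumps. In Section 4, we count the clusterings of weighted graphs. The results for unweighted graphs are stated in Section 5 and proved in Section 6.

## 2. The second eigenvector and its path

All graphs are finite, undirected and connected, with vertex set $V$ and weights $w_{ij}\ge0$. Unless stated otherwise, $1<p<2$. We write
$$\phi(x)=|x|^{p-1}\operatorname{sign}(x),\qquad \alpha=\frac1{p-1}>1,$$
so that $\phi^{-1}(x)=|x|^\alpha\operatorname{sign}(x)$. For non-constant $f:V\to\mathbb R$ let $F_p^{(2)}(f)=Q_p(f)/\operatorname{var}_p(f)$, where
$$Q_p(f)=\sum_{i<j}w_{ij}|f_i-f_j|^p,\qquad \operatorname{var}_p(f)=\min_{c\in\mathbb R}\|f-c\mathbf 1\|_p^p .$$
We call $f$ *centered* if $\sum_i\phi(f_i)=0$, that is, if the minimum is attained at $c=0$. Since the minimizing $c$ is unique, $\operatorname{var}_p$ is differentiable, with gradient $p\phi(f)$ at a centered $f$. Thus a centered local minimizer of $F_p^{(2)}$ satisfies the eigenvector equation
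$$\sum_jw_{ij}\,\phi(f_i-f_j)=\lambda\,\phi(f_i),\qquad i\in V,\tag{1}$$
with $\lambda=F_p^{(2)}(f)$.

The *second eigenvectors* are the centered global minimizers, and the second eigenvalue $\lambda_p$ is the minimal value (Bühler & Hein, 2009, Theorem 3.2). By compactness, $\lambda_p$ is continuous in $p$ and in the weights, and nonzero limits of second eigenvectors are second eigenvectors.

**Definition 2.1** *A $p$-spectral clustering is a partition which minimizes*
$$\operatorname{RCC}(A,\overline A)=\frac{\sum_{i\in A,\,j\notin A}w_{ij}}{\min\{|A|,|\overline A|\}}$$
*among the threshold sets $A=\{f>t\}$ of a second eigenvector $f$. The path has at least $N$ jumps if there are $N$ disjoint open intervals of exponents, on none of which a second eigenvector can be chosen continuously in $p$.*

Each such interval contains an exponent at which the second eigenvector is not unique up to scaling.

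We will often use the inequality
$$|\phi(a)-\phi(b)|\le2^{2-p}|a-b|^{p-1},\tag{2}$$
which follows from the subadditivity and concavity of $t^{p-1}$. We also need a stable form of the fact that the second eigenvectors of the complete graph $K_{2m}$ are the multiples of balanced sign vectors. The eigenvectors of complete graphs were classified by Amghibech (2003).

**Lemma 2.1** *There is $c_p>0$, continuous in $p$, such that all $x\in\mathbb R^{2m}$ with $\|x\|_\infty=1$ satisfy*
$$\sum_{i<j}|x_i-x_j|^p-2^{p-1}m\|x\|_p^p\ \ge\ c_p\sum_i(1-|x_i|)^2-2m\Big|\sum_i\phi(x_i)\Big| .$$

**Proof:** By (2), $D(a,b)=|a-b|^p-2^{p-2}(a-b)(\phi(a)-\phi(b))$ is non-negative. The left hand side of the claim equals
$$\sum_{i<j}D(x_i,x_j)-2^{p-2}\sum_ix_i\sum_i\phi(x_i).$$
We may assume $x_1=1$, so it suffices to show $D(1,\pm t)\ge c_p(1-t)^2$ for $t\in[0,1]$. Subadditivity gives $D(1,t)\ge(1-2^{p-2})(1-t)^p$. Strong concavity of $t^{p-1}$ on $[0,1]$ gives
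$$D(1,-t)\ge\Big(\frac{1+t}2\Big)^{p-1}-\frac{1+t^{p-1}}2\ge\frac{(p-1)(2-p)}8(1-t)^2.\qquad\square$$

## 3. Sign changes force jumps

A vertex which changes its sign continuously has to pass through zero. For $p<2$ this position is unstable. To see this we rescale the nodal domains, as in the nodal domain theorem of Tudisco and Hein (2018), and observe that a zero entry makes it cheap to restore the centering.

**Theorem 3.1** *Let $f$ be a centered local minimizer of $F_p^{(2)}$. If some edge joins a positive to a negative vertex, then $f$ has no zero entry.*

**Proof:** Let $\lambda=F_p^{(2)}(f)$, $f^\pm=\max\{\pm f,0\}$ and $f^t=af^+-bf^-$, where $a=1+t$, $b=1-t$ and $|t|\le\frac12$. Multiplying (1) by $f^+$ and by $f^-$ and summing over $V$, one obtains
$$Q_p(f^t)-\lambda\|f^t\|_p^p=-\sum_{f_i>0>f_j}w_{ij}(f_i-f_j)^p\Big[\theta_{ij}a^p+(1-\theta_{ij})b^p-\big(\theta_{ij}a+(1-\theta_{ij})b\big)^p\Big],$$
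where $\theta_{ij}=f_i/(f_i-f_j)\in(0,1)$. Since $x^p$ is strongly convex on $[\frac12,\frac32]$, the right hand side is at most $-\kappa t^2$ for some $\kappa>0$.

Suppose that $f_z=0$. As $f$ is centered, $\sigma=\sum_i\phi(f_i^t)=O(|t|)$. Using $|y-c|^p\ge|y|^p-pc\,\phi(y)$ at all vertices except $z$, we get for every $c$
$$\|f^t-c\mathbf 1\|_p^p\ge\|f^t\|_p^p-pc\sigma+|c|^p\ge\|f^t\|_p^p-(p-1)|\sigma|^{p/(p-1)}.$$
Hence $Q_p(f^t)-\lambda\operatorname{var}_p(f^t)\le-\kappa t^2+O(|t|^{p/(p-1)})$. Since $p/(p-1)>2$, this is negative for small $t\ne0$, which contradicts local minimality. □

The assumption on the edge is needed, as the second eigenvector $(1,0,-1)$ of the path on three vertices shows. In a graph without cut vertices it holds generically, for all exponents at once.

**Theorem 3.2** *Let $(V,E)$ be 2-connected. For Lebesgue almost all $w\in(0,\infty)^E$ the following holds: for every $p\in(1,2)$, no centered local minimizer of $F_p^{(2)}$ has a zero entry. In particular, all signs are constant along every continuous path of centered local minimizers.*

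**Proof:** Call $w$ exceptional if for some $p$ there is a centered solution $f\neq0$ of (1) with no edge between $\{f>0\}$ and $\{f<0\}$. By Theorem 3.1 it suffices to show that the exceptional weights form a null set.

Let $Z$ be the zero set of such an $f$, and let $P$ be a component of $\{f>0\}$. The outer neighbors of $P$ lie in $Z$ and separate $P$ from $\{f<0\}$, so there are at least two of them. Let $z$ be one. Partition $V$ into $\{z\}$, $Z\setminus\{z\}$ and the level sets of the nonzero values $t_1,\dots,t_r$ of $f$, where $r\ge2$.

Contract these $r+2$ classes and keep the edges with $f_i\ne f_j$. The resulting multigraph is connected, because $\{z\}$ and $Z\setminus\{z\}$ remain joined through $P$. Choose a spanning tree. Each of its $r+1$ edges splits the classes into two parts. Summing (1) over one part gives an equation in which the weight of this edge has a nonzero coefficient and no other tree weight occurs.

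Thus the tree weights are smooth functions of the other $|E|-r-1$ weights and of $p,\lambda,t_1,\dots,t_r$. We can scale so that $t_1=1$, and the centering then determines $t_2\ne0$ smoothly. This leaves $|E|-1$ free parameters. There are finitely many partitions and trees, so the exceptional weights lie in finitely many smooth images of open subsets of $\mathbb R^{|E|-1}$. □

For such weights, suppose that the continuation starts at a Fiedler vector $f_2$ without zeros, and let $A=\{f_2>0\}$. Along a continuous path of local minimizers, every threshold set contains $A$ or is contained in $A$. On the other hand, Theorem 4.4 of Bühler and Hein (2009) implies that every $p$-spectral clustering is an optimal Cheeger cut once $p$ is close enough to 1. So if every optimal cut splits both $A$ and $\overline A$, no continuous path of second eigenvectors on $(1,2]$ starts at $f_2$.

## 4. The number of clusterings of a weighted graph

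A graph on $n$ vertices has fewer than $2^{n-1}$ partitions into two sets. The next theorem shows that this trivial bound is nearly attained. Like the examples of Colbrook (2026), the graph is a graded perturbation of a complete graph. We add one stiff edge whose extension measures $p$.

**Theorem 4.1** *Let $I\subset(1,2)$ be an open interval and $n=2m\ge4$. There is a weighted graph on $\{1,\dots,n\}$ such that for every $S\subset\{1,\dots,n-2\}$ with $|S|=m$, the partition $(S,\overline S)$ is the only $p$-spectral clustering for some $p\in I$. Thus at least $\binom{n-2}m=\Omega(2^n/\sqrt n)$ clusterings occur.*

**Proof:** Write $a=n-1$ and $u=n$, and let $i,j$ range over $1,\dots,n-2$. The base graph has $w_{ij}=1$, $w_{ia}=2$, $w_{iu}=0$ and $w_{au}=\omega$. On functions with $f_a=f_u$, its energy $Q_p$ is that of $K_n$. Hence $\lambda_p\le2^{p-1}m$.

Fix $p_*\in I$ and put $\alpha_*=1/(p_*-1)$ and $\lambda_*=2^{p_*-1}m$. Let $b_i=2^i$, $b(S)=\sum_{i\in S}b_i$ and $B=\sum_ib_i$, and define
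$$P(f)=-\sum_{i<j}b_ib_j|f_i-f_j|^p-2B\sum_ib_i|f_i-f_a|^p+\omega^{\alpha_*}\sum_ib_i\big(|f_i-f_u|^p-|f_i-f_a|^p\big).$$
Call $f$ *$P$-optimal* if no permutation of its first $n-2$ entries decreases $P$. Let $x^S$ equal $-1$ on $S$ and $1$ elsewhere. Given $S$, define $p=p(S,\omega)$ by
$$\omega^{\alpha_*-\alpha}\lambda_*^{\alpha_*}=t_S:=\frac2{p_*}\big(3B-2b(S)\big)>0 .$$
Then $p\to p_*$ as $\omega\to\infty$.

Consider second eigenvectors $f$ of the base graph at these exponents, with $\|f\|_\infty=1$ and $f_a\ge0$. Suppose that $f\to x$ along a sequence $\omega\to\infty$. Equation (1) at $u$ reads
$$f_u-f_a=(\lambda_p/\omega)^\alpha f_u .$$
So $x_a=x_u$, the vector $x$ is centered, and its quotient on $K_n$ is at most $\liminf\lambda_p\le\lambda_*$. By Lemma 2.1, $x=x^{S'}$ for some $m$-set $S'$, and $\lambda_p\to\lambda_*$. It follows that $\omega^{\alpha_*}(f_u-f_a)\to t_S$. With the mean value theorem for the last sum in $P$, we get
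$$P(f)\to2^{p_*}\Big[-b(S')\big(B-b(S')\big)-2B\,b(S')+\tfrac12p_*t_S\,b(S')\Big]=2^{p_*}\Big[\big(b(S')-b(S)\big)^2-b(S)^2\Big].$$
The same formula holds for the permuted vectors, with $S'$ permuted. If the vectors $f$ are $P$-optimal, then $b(S')=b(S)$ and so $S'=S$.

We can therefore fix $\omega>m^2$ such that, for every $S$, we have $p(S,\omega)\in I$ and all normalized $P$-optimal second eigenvectors at this exponent are within $\frac12$ of $x^S$ in every entry.

For small $\varepsilon>0$, the functional $Q_p+\varepsilon P$ is the energy of a graph with positive weights that do not depend on $p$. Its second eigenvectors are $P$-optimal, since the permutations preserve $Q_p$ and $\operatorname{var}_p$. As $\varepsilon\to0$, they accumulate only at $P$-optimal second eigenvectors of the base graph. Thus for small $\varepsilon$ they have the signs of $x^S$ at $p(S,\omega)$.

Finally, in the base graph $\operatorname{RCC}(A,\overline A)$ equals $\max\{|A|,|\overline A|\}$ if $a$ and $u$ are on the same side, and exceeds $m$ otherwise. A vector has at most one threshold set of size $m$. Hence for small $\varepsilon$ the only optimal threshold partition is $(S,\overline S)$. □

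## 5. Unweighted regular graphs

Theorem 4.1 relies on finely tuned weights. We now remove the weights. On a regular graph the normalized and unnormalized $p$-Laplacians, and their Cheeger cuts, differ by a constant factor. The next two theorems therefore cover both versions of $p$-spectral clustering.

**Definition 5.1** *Let $m\ge2$, and let $S_0,\dots,S_{2^r-1}$ be $m$-element subsets of $\{0,\dots,2m-1\}$ which contain $0$. A graph realizes this sequence in an interval $I$ if it has disjoint vertex sets $G_0,\dots,G_{2m-1}$ of equal size, covering at least 99% of the vertices, and there are exponents $p_0<\dots<p_{2^r-1}$ in $I$ with the following property. Every $p_j$-spectral clustering has all $G_i$ with $i\in S_j$ on one side and all other $G_i$ on the other side.*

**Theorem 5.1** *Let $I\subset(1,2)$ be an open interval. There are constants $D$ and $c$ such that for every $r\ge1$, some unweighted $D$-regular graph with at most $cr$ vertices realizes in $I$ the alternating sequence*
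$$\{0,1\},\ \{0,2\},\ \{0,1\},\ \{0,2\},\ \dots$$
*of length $2^r$. Its path has at least $2^r-1$ jumps in $I$.*

Consecutive clusterings in this theorem disagree on about half of the vertices. The alternation is a special case of a general phenomenon. Below, circuits have fan-in two, and their size includes inputs and outputs.

**Theorem 5.2** *Let $I\subset(1,2)$ be an open interval. There is a constant $c$ with the following property. If a Boolean circuit of size $s$ computes the indicator vector of $S_j$ from the $r$ binary digits of $j$, then some unweighted regular graph with at most $s^c$ vertices realizes $S_0,\dots,S_{2^r-1}$ in $I$.*

In particular, unweighted graphs on $n$ vertices can have $2^{n^{\Omega(1)}}$ different clusterings. By the following lemma, it is enough to construct graphs with small integer weights.

**Lemma 5.1** *Let a graph have integer weights and weighted degrees $d_i\le\bar d$, and let $N\ge14\bar d$ be even. Replace every vertex $i$ by a block of $N$ vertices carrying the complement of a $d_i$-regular graph, and every edge by a $w_{ij}$-regular bipartite graph. The result is unweighted and $(N-1)$-regular. For every $p\in(1,2)$, its second eigenvectors and $p$-spectral clusterings are exactly the lifts of those of the original graph.*

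**Proof:** Let $f$ be a function on the new graph. Let $\bar f$ be its vector of block means, and let $\mathcal E$ be the sum of the $p$-th powers of the absolute deviations from these means.

By Jensen's inequality, the edges between blocks contribute at least $NQ_p(\bar f)$, and complete graphs on the blocks would contribute at least $N\mathcal E/2$. The edges missing from the blocks account for at most $2\bar d\,\mathcal E$.

Integrating (2) gives $|a+b|^p\le|a|^p+p\phi(a)b+2|b|^p$, so $\operatorname{var}_p(f)\le N\operatorname{var}_p(\bar f)+2\mathcal E$. The indicator of one vertex shows that the original graph has $\lambda_p\le2\bar d$. Thus
$$Q_p(f)-\lambda_p\operatorname{var}_p(f)\ge N\big(Q_p(\bar f)-\lambda_p\operatorname{var}_p(\bar f)\big)+(N/2-6\bar d)\,\mathcal E.$$
Both terms on the right are non-negative, and the second vanishes only if $f$ is a lift. Lifting preserves $F_p^{(2)}$, centering and RCC, which proves the claim. □

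## 6. The construction

The graph consists of a chain of stiff layers attached to a clique with long legs. Inside a layer the eigenvector is almost constant. Its tiny deviations pass along the chain like the signals of a feed-forward network with activation $\phi^{-1}$, and we program this network. The clique must split its legs into two halves, and by symmetry it has no preference among the splits. The output of the chain, however small, decides between them.

### 6.1. The graph

The data are a compact interval $I'\subset I$ and integer matrices $B_k\in\mathbb Z^{n_{k+1}\times n_k}$ for $1\le k<T$, with $n_1=2$ and $n_T=2m-1$. They are specified in Section 6.4, where $I'$ and a bound on the entries will depend only on $I$. Put $n_k=2m-1$ for $k>T$, and let $d\ge2m$ bound all $n_k$. From now on $p\in I'$.

*The chain.* There are $L=2L_0-1$ layers $V_1,\dots,V_L$, where $L_0>T$. The layer $V_k$ is a star with center $(k,0)$, leaves $(k,1),\dots,(k,n_k)$ and edges of weight $R$. The weight between $(k+1,i)$ and $(k,j)$ is $W_k(i,j)$, defined as follows.

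- For $k<T$, border $B_k$ by a zeroth row and column so that all row and column sums vanish. Then add to every entry the least integer which makes all entries positive.
- For $k\ge T$, let $W_k$ be the identity matrix.

In both cases $W_k$ has constant row sums and constant column sums. There are two further vertices $u_1,u_2$. The vertex $u_1$ is joined to $u_2$ and to $(1,1)$ with weight 1, and $u_2$ is joined to $(1,0)$ with weight 2. We write $U_k=\{u_1,u_2\}\cup V_1\cup\dots\cup V_k$ and $U=U_L$.

*The legs.* The sets $G_0,\dots,G_{2m-1}$ are paths with $\ell=K|U|$ vertices and edges of weight $H$. One end of $G_i$ is its root $v_i$. The roots form a clique with edges of weight $M$. We join $v_0$ to $(L,0)$ with weight $R$, and $v_i$ to $(L,i)$ with weight 1 for $i\ge1$.

*Constants.* The letter $c$ denotes constants depending only on $I$. The letter $C$ denotes quantities of size at most $d^c$ which are independent of $p,k,T,L,R,M,H,K$. Both may change from line to line, and $O(X)$ means at most $CX$ in absolute value.

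The integers $R,M,H,K$ are chosen large, in this order. Each has to exceed finitely many polynomials in $d$ and its predecessors. So all four are polynomially bounded in $d$ and independent of $T$ and $L$. The number $L_0$ is chosen last.

### 6.2. The coarse shape of the second eigenvector

We begin with a maximum principle and a comparison principle of standard type. We say that $f$ *solves on* $A$ if (1) holds at all vertices of $A$. The set of outer neighbors of $A$ is denoted by $\partial A$.

**Lemma 6.1** *Let all edges have weight at least 1. Let $\emptyset\ne A\subsetneq V$, $\lambda>0$ and $(\lambda|A|^p)^\alpha\le\gamma\le\frac1{10}$.*

*(a) If $f$ solves on $A$, its values on $A$ are within $2\gamma\max_{\partial A}|f|$ of the interval $[\min_{\partial A}f,\max_{\partial A}f]$.*

*(b) If $f$ and $g$ solve on $A$ and are positive on $A\cup\partial A$, then the extrema of $f/g$ on $A\cup\partial A$ are attained on $\partial A$.*

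*(c) Exactly one function $g$ on $A\cup\partial A$ solves on $A$ and equals 1 on $\partial A$. It depends continuously on $(p,\lambda)$.*

**Proof:** (a) Let $b=\max_A|f|$, and let $t>t'\ge\max_{\partial A}f$ be consecutive values of $f$ on $A\cup\partial A$. Summing (1) over $\{i\in A:f_i\ge t\}$ gives $(t-t')^{p-1}\le\lambda|A|b^{p-1}$. There are at most $|A|$ such gaps, so $\max_Af\le\max_{\partial A}f+\gamma b$. The same holds for $-f$. This implies $b\le2\max_{\partial A}|f|$ and the claim.

(b) Suppose that the maximum $t$ of $f/g$ is attained at $i\in A$. Then $f_i-f_j\ge t(g_i-g_j)$ for all neighbors $j$. Both $f$ and $tg$ satisfy (1) at $i$ with the same right hand side, so all these inequalities are equalities. Thus the maximum spreads to $\partial A$. For the minimum, exchange $f$ and $g$.

(c) If $g=1$ outside $A$, Hölder's inequality along paths to $\partial A$ gives $\sum_A|g_i-1|^p\le|A|^pQ_p(g)$. Hence $Q_p(g)-\lambda\sum_A|g_i|^p$ is coercive, and a minimizer solves on $A$. Every solution is positive by (a), so it is unique by (b). Boundedness and uniqueness imply continuity. □

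From now on $\lambda=\lambda_p$ is the second eigenvalue of the graph of Section 6.1.

**Lemma 6.2** *One has $|V|^{-p}\le\lambda\le12H\ell^{-p}$. Every second eigenvector $f$ can be scaled so that $\frac12\le f\le2$ on $U$. It is then positive on $G_0$ and on $m-1$ further legs, and negative on the other $m$ legs. Every optimal threshold separates the positive from the negative legs.*

**Proof:** The lower bound on $\lambda$ follows from Hölder's inequality along paths. Let $Q^{\rm leg}$ be the energy of one leg with root $v$, and put
$$\mu=2^{p-1}mM+R,\qquad\Lambda=\min_{\psi\ne0}\frac{Q^{\rm leg}(\psi)+\mu|\psi(v)|^p}{\|\psi\|_p^p}.$$
Place a minimizer on $m$ legs, its negative on the others, and zero on $U$. This function is centered and shows $\lambda\le\Lambda$. Taking for $\psi$ the distance from the root shows $\Lambda\le12H\ell^{-p}$. Thus $\lambda|U|^p\le12H/K$. For large $K$, Lemma 6.1 applies to all subsets of $U$ with $\gamma=1/R$.

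*The legs.* Equation (1) at the non-root vertices determines $f$ on a leg recursively from its value at the free end. Hence on every leg $f$ is a multiple of one function $\psi$ which is positive at the free end.

We claim that $\psi>0$ everywhere. Otherwise let $\chi$ equal $\psi$ on the maximal end segment where $\psi>0$, and zero elsewhere. Then $\chi(v)=0$, and multiplying (1) by $\chi$ gives $Q^{\rm leg}(\chi)\le\lambda\|\chi\|_p^p$. So $\chi$ attains $\Lambda$. But it violates the Euler–Lagrange equation at the vertex next to the segment, a contradiction.

Summing (1) over end segments shows that $\psi$ increases towards the free end. We may therefore assume $\psi\ge\psi(v)=1$, and then $f=x_i\psi$ on $G_i$ with $x_i=f(v_i)$. By Lemma 6.1(a), $x\ne0$. We scale so that $\|x\|_\infty=1$ and $x_0\ge0$, and the same lemma gives $|f|\le2$ on $U$.

*The roots.* Since $f$ is centered, $|\sum_i\phi(x_i)|\le2|U|/\ell=2/K$. Using $\lambda\le\Lambda$ on each leg in the identity $Q_p(f)=\lambda\|f\|_p^p$, we obtain
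$$M\sum_{i<j}|x_i-x_j|^p\le\mu\|x\|_p^p+4\lambda|U| .$$
Lemma 2.1 now yields $\sum_i(1-|x_i|)^2=O(R/M+1/K)$. For large $M$ and $K$ we get $|x_i|\ge1-\frac1{8m}$ for all $i$. Hence $|\sum_i\operatorname{sign}x_i|\le\frac14+\frac2K$, and exactly $m$ of the $x_i$ are positive.

*The chain.* Summing (1) over $U$ gives $R|f(L,0)-x_0|^{p-1}\le C$. Equation (1) at a leaf of $V_L$ gives $R|f(L,i)-f(L,0)|^{p-1}\le C$. So $\frac34\le f\le\frac54$ on $V_L$. Lemma 6.1(a) with $A=U_{L-1}$ gives $f\ge\frac12$ on $U$.

*The threshold.* The threshold zero has $\operatorname{RCC}=(Mm+1)/\ell$. A partition which does not have $m$ whole legs on each side falls into one of three cases.

- It splits a leg, and $\operatorname{RCC}\ge H/(2m\ell)$.
- It splits no leg and one side has between 1 and $m-1$ legs. Then $\operatorname{RCC}\ge M(m+1)/(\ell+|U|)$.
- One side is contained in $U$, and $\operatorname{RCC}\ge1/|U|=K/\ell$.

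For large $H$ and $K$, all three bounds exceed $(Mm+1)/\ell$. □

### 6.3. Propagation along the chain

Put $\rho=\lambda^\alpha$. By Lemma 6.2, $(dL)^{-c}\le\rho\le1$. For a function $f$ on the chain we define
$$z_{k,i}=\frac{f(k,i)-f(k,0)}\rho,\qquad h_k=\frac{f(k,0)-f(k+1,0)}\rho .$$
We write $z_k=(z_{k,1},\dots,z_{k,n_k})$ and $\delta_k=\|z_k\|_\infty$. The function $\phi$ acts on vectors entrywise.

**Lemma 6.3** *There is $\delta_*\ge1/C$ with the following property. Let $2\le k<L$, let $f$ solve on $U_k$, and let $\frac12\le f\le2$ on $U_{k+1}$. Put $\delta=\max\{\delta_{k-1},\delta_k,\delta_{k+1}\}$.*

*(a) One has $R\delta_k^{p-1}\le C\delta^{p-1}$, and hence $\delta_k\le\frac CR\max\{\delta_{k-1},\delta_{k+1}\}$.*

*(b) If $\delta\le\delta_*$, then $\delta_k\le\delta^\alpha$.*

*(c) If $\delta\le\delta_*$ and $k\le T$, then for some number $a_k\ge\rho/C$,*
$$R\,\phi(z_k)=a_k\big(B_{k-1}z_{k-1}+O(\delta_{k-1}^2+\delta_k+\delta_{k+1})\big).$$

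**Proof:** For $0\le i\le n_k$ let $e_i=\phi(f(k,i))+\mathrm{in}_i-\mathrm{out}_i$, where
$$\mathrm{in}_i=\sum_jW_{k-1}(i,j)\,\phi(h_{k-1}+z_{k-1,j}-z_{k,i}),\qquad
\mathrm{out}_i=\sum_jW_k(j,i)\,\phi(h_k+z_{k,i}-z_{k+1,j}).$$
After division by $\lambda$, equation (1) at the leaves and its sum over $V_k$ read
$$R\,\phi(z_{k,i})=e_i\quad(i\ge1),\qquad\sum_{i\ge0}e_i=0.\tag{3}$$
Consequently, if $e_i=\mathrm{const}+y_i+O(X)$ with $\sum_{i\ge0}y_i=0$, then $R\phi(z_{k,i})=y_i+O(X)$ for $i\ge1$.

(a) By (2) and the constant row and column sums, $e_i=\mathrm{const}+O(\delta^{p-1})$. This proves the first claim, and the second follows for large $R$.

(b) Let $\Sigma_k\le C$ be the sum of the entries of $W_k$, and let $\Phi_k=\sum_{v\in U_k}\phi(f_v)$. Then $\Phi_k\ge\Phi_{k-1}\ge1$. Summing (1) over $U_k$ gives $\sum_i\mathrm{out}_i=\Phi_k$, so by monotonicity of $\phi$,
$$\big|h_k-(\Phi_k/\Sigma_k)^\alpha\big|\le2\delta .$$
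The same holds with $k-1$ in place of $k$. Take $\delta_*=\frac18\min\Sigma_k^{-\alpha}$, the minimum being over all $k$ and $p\in I'$. For $\delta\le\delta_*$ we get
$$h_{k-1}\ge1/C,\qquad h_k\ge h_{k-1}/C.\tag{4}$$
Moreover, the arguments of $\phi$ in $\mathrm{in}_i$ and $\mathrm{out}_i$ are at least $h_{k-1}/2$ and $h_k/2$, respectively. In this range $\phi$ is $C$-Lipschitz, so $e_i=\mathrm{const}+O(\delta)$. Thus $R\delta_k^{p-1}\le C\delta$, which proves (b) for $R\ge C$.

(c) Let $a_k=(p-1)h_{k-1}^{p-2}$. Since $h_{k-1}\le2/\rho$, we have $a_k\ge\rho/C$. Let $\widehat B$ be the bordered version of $B_{k-1}$. Taylor's theorem and (4) give
$$\begin{aligned}
\mathrm{in}_i&=\mathrm{const}+a_k\Big(\sum_j\widehat B(i,j)z_{k-1,j}+O(\delta_{k-1}^2+\delta_k)\Big),\\
\mathrm{out}_i&=\mathrm{const}+a_k\,O(\delta_k+\delta_{k+1}),\\
\phi(f(k,i))&=\mathrm{const}+O(\rho\delta_k)=\mathrm{const}+a_k\,O(\delta_k).
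\end{aligned}$$
The column sums of $\widehat B$ vanish and $z_{k-1,0}=0$. So the claim follows from (3). □

The second eigenvector is discontinuous in $p$, so we first analyze a continuous substitute. Let $g=g_p$ solve on $U_{L_0-1}$ with $\lambda=\lambda_p$ and equal 1 on $V_{L_0}$. By Lemma 6.1, $g$ is continuous in $p$ and $|g-1|\le2/R$.

The exponent enters the chain through $u_1$ and $u_2$. To describe this, let
$$\Psi_p(J)=\phi^{-1}(J)-\phi^{-1}(1-J)-\phi^{-1}(1-J/2).$$
One has $\Psi_p'\ge2^{1-\alpha}$ and $\Psi_p(\frac23)<0<\Psi_p(1)$. The unique zero $J(p)\in(\frac23,1)$ satisfies
$$\Big(\frac{1-J}J\Big)^\alpha+\Big(\frac{1-J/2}J\Big)^\alpha=1 .$$
The left hand side decreases strictly in $J$ and in $\alpha$, so $J(p)$ increases strictly with $p$. Therefore
$$\theta(p)=\big(\tfrac32J(p)-1\big)^\alpha$$
is continuous and strictly increasing.

**Lemma 6.4** *For the function $g$ one has*
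$$\delta_1=-z_{1,2}\ge(2R)^{-\alpha},\qquad z_{1,1}/\delta_1=\theta(p)+O(1/R).$$
*For $2\le k\le T$ there is $a_k\ge\rho/C$ such that*
$$\phi(z_k)=\frac{a_k}R\big(B_{k-1}z_{k-1}+O(\delta_{k-1}/R)\big).\tag{5}$$

**Proof:** Since $\delta_{L_0}=0$, Lemma 6.3(a) and backward induction give $\delta_k\le\frac CR\delta_{k-1}$ for $2\le k\le L_0$. Let
$$J_1=\phi\Big(\frac{g(u_1)-g(1,1)}\rho\Big),\qquad J_0=2\phi\Big(\frac{g(u_2)-g(1,0)}\rho\Big),$$
and let $q_i=\phi(g(u_i))=1+O(1/R)$. Equation (1) at $u_1$ and $u_2$ gives $J_0+J_1=q_1+q_2$ and
$$\phi^{-1}(J_1)-\phi^{-1}(q_1-J_1)-\phi^{-1}\Big(\frac{q_1+q_2-J_1}2\Big)=-z_{1,1}.\tag{6}$$
If $J_1\notin[0,q_1+q_2]$, the three terms on the left have the same sign. Hence $|J_1|\le4+\delta_1^{p-1}$ in all cases.

Equation (3) holds for $k=1$ with $\mathrm{in}=(J_0,J_1,0)$. Arguing as in Lemma 6.3(a), we get
$$R\,\phi(z_1)=\Big(J_1-\frac{q_1+q_2}3,\ -\frac{q_1+q_2}3\Big)+O(\delta_1^{p-1}).$$
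It follows that $\delta_1^{p-1}=O(1/R)$. Then (6) gives $\Psi_p(J_1)=O(1/R)$, so $J_1=J(p)+O(1/R)$. Thus
$$R\,\phi(z_1)=\big(J(p)-\tfrac23,\,-\tfrac23\big)+O(1/R),$$
which proves the claims on $z_1$. All $\delta_k$ are at most $\delta_1\le\delta_*$ for large $R$, so (5) follows from Lemma 6.3(c). □

### 6.4. Programming the chain

Up to a positive factor and a small relative error, (5) is the layer map $z\mapsto\phi^{-1}(Bz)$ of a neural network. Extracting digits and creating oscillations by repeated folding are familiar devices for such networks (Bartlett et al., 1998; Telgarsky, 2016). We need a version which tolerates an error in every layer.

**Lemma 6.5** *The data can be chosen with $d\le c$ and $T\le r+c$ for Theorem 5.1, and with $d,T\le cs$ for Theorem 5.2, so that the following holds for every $L_0>T$. There are $p_0<\dots<p_{2^r-1}$ in $I'$ such that at $p=p_j$,*
$$g(T,i)-g(T,i')\ge(dL)^{-c\,\alpha^T}\qquad\text{for all }i\in S_j\setminus\{0\},\ i'\notin S_j.\tag{7}$$

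**Proof:** *Step 1: a program which tolerates errors.* Let $\beta$ and $\tau$ be the piecewise linear functions with
$$\beta(0.4)=0,\quad\beta(0.6)=1,\qquad\tau(0.2)=\tau(0.6)=0,\quad\tau(0.4)=\tau(0.8)=1,$$
which are constant beyond their outermost nodes. A *program* starts with one register $t_0$. In each step it replaces the registers by new ones of the form $\tau(y)$, $\beta(y)$ or $\beta(2-y-y')$, where $y,y'$ are old registers.

A *noisy run* on $I'=[p_-,p_+]$ assigns a continuous function of $p$ to each register, subject to two conditions. First, every instruction holds up to an error of at most $0.1$. Second, $t_0$ has values in $[-0.1,1.1]$, with $t_0(p_-)\le0.1$ and $t_0(p_+)\ge0.9$. In a noisy run all arguments of $\tau$ and $\beta$ lie in $[-1,3]$.

Our program first computes $t_k=\tau(t_{k-1})$ and $b_k=\beta(t_{k-1})$ for $k=1,\dots,r$. Consider a noisy run and an interval on which $t_{k-1}$ goes from at most $0.1$ to at least $0.9$. It contains a subinterval on which $t_{k-1}$ goes from $0.2$ to $0.4$ and stays between these values. Further to the right it contains one on which the same holds for $0.6$ and $0.8$. On both, $t_k$ goes from at most $0.1$ to at least $0.9$. The register $b_k$ is within $0.1$ of 0 on the first and of 1 on the second. By induction there are $p_0<\dots<p_{2^r-1}$ such that at $p_j$ the registers $b_1,\dots,b_r$ are within $0.1$ of the binary digits of $j$.

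On values within $0.1$ of $\{0,1\}$, the instruction $\beta(y)$ copies a bit and $\beta(2-y-y')$ is a NAND gate. So the program can store the digits and evaluate the circuit. It ends with registers $y_1,\dots,y_{2m-1}$ such that $y_i(p_j)$ is within $0.1$ of 1 for $i\in S_j$, and of 0 otherwise. This takes at most $cs$ steps with at most $cs$ registers each. For Theorem 5.1 only the last digit is needed, so $r+c$ steps with a bounded number of registers suffice.

*Step 2: the interval.* If $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $y\mapsto\sigma(\xi y+\eta)$ span a dense subspace of the continuous functions on any compact interval (Leshno et al., 1993). We apply this to $\phi^{-1}$ at an exponent in $I$ for which $\alpha$ is not an integer. It yields a finite sum
$$\sum_\nu\kappa_\nu\,\phi^{-1}(\xi_\nu y+\eta_\nu)\tag{8}$$
with rational coefficients which is within $0.05$ of $\tau$ on $[-1,3]$, for all $p$ near this exponent. There is a second such sum for $\beta$. Choose $I'=[p_-,p_+]\subset I$ in this neighborhood, with $p_-<p_+$ and $\theta(p_\pm)$ rational. These choices depend only on $I$.

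*Step 3: the matrices.* Let the program have $T-2$ steps. For $k<T$ we represent each register after $k-1$ steps as a quotient $X/\sigma_k$. Here $X$ and $\sigma_k$ are rational linear forms in $z_k$, and we maintain
$$\sigma_k>0,\qquad\delta_k\le c_0\sigma_k .$$
The constant $c_0$ is the maximum of $(|\xi_\nu y+\eta_\nu|+1)^\alpha$ over the terms of both sums, $y\in[-1,3]$ and $p\in I'$. We start with
$$\sigma_1=-z_{1,2},\qquad t_0=\frac{z_{1,1}/\sigma_1-\theta(p_-)}{\theta(p_+)-\theta(p_-)} .$$
By Lemma 6.4, these satisfy the invariant and the conditions on $t_0$ for large $R$.

Let $k\le T-2$. The first row of $B_k$ is the form $\sigma_k$. The argument of each instruction of step $k$ is a quotient $y=Y/\sigma_k$ with a linear form $Y$. For every term of the corresponding sum (8) we add the row $\xi_\nu Y+\eta_\nu\sigma_k$. Finally, we multiply $B_k$ by a positive common denominator. All coefficients come from a finite set depending only on $I$.

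Put $\sigma_{k+1}=z_{k+1,1}$. By (5) and the invariant,
$$\sigma_{k+1}\ge\Big(\frac{\rho\,\sigma_k}{CR}\Big)^\alpha>0,\tag{9}$$
and the other entries of $z_{k+1}/\sigma_{k+1}$ have the form $\phi^{-1}(\xi_\nu y+\eta_\nu+O(1/R))$. For large $R$ they are bounded by $c_0$, so the invariant persists.

Define each new register as the combination of its entries with the coefficients $\kappa_\nu$. It is continuous in $p$ and obeys its instruction up to $0.05+O(1/R)\le0.1$. None of these estimates depends on $k$. Thus the function $g_p$ performs a noisy run.

*Step 4: the output.* The rows of $B_{T-1}$ are the numerators of $y_1,\dots,y_{2m-1}$, again multiplied by the common denominator. By (5),
$$z_{T,i}=\sigma_T\,\phi^{-1}\big(y_i+O(1/R)\big)$$
for a number $\sigma_T$ which also satisfies (9). At $p_j$, the difference in (7) is therefore at least $\rho\,\sigma_T(0.8^\alpha-0.2^\alpha)$. We have $\rho/(CR)\ge(dL)^{-c}$, $\sigma_1\ge(2R)^{-\alpha}$ and $\sum_{k\le T}\alpha^k\le c\,\alpha^T$. Iterating (9) proves (7). □

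### 6.5. Proof of Theorems 5.1 and 5.2

Let $f$ be any second eigenvector at $p=p_j$, scaled as in Lemma 6.2. From now on $\delta_k$ refers to $f$. Fix $i\in S_j\setminus\{0\}$ and $i'\notin S_j$.

*From $g$ to $f$.* We have $\delta_k\le2/\rho\le(dL)^c$ for all $k$. By Lemma 6.3(a), $\delta_k\le\frac12\max\{\delta_{k-1},\delta_{k+1}\}$ for $1<k<L$. So there is an integer $q\le c\log(dL)$ such that $\delta_k\le\min\{\delta_*,\frac12\}$ whenever $k$ has distance at least $q$ from both 1 and $L$. Applying Lemma 6.3(b) repeatedly, we obtain in the middle layer
$$\delta_{L_0}\le2^{-\alpha^{L_0-1-q}} .$$
Now choose $L_0=T+\lceil c'\log(dT)\rceil$ with a large constant $c'$ depending only on $I$. Then $\delta_{L_0}$ is less than one eighth of the right hand side of (7), since $\alpha$ is bounded away from 1 on $I'$.

By Lemma 6.1(b), the quotient $f/g$ is within $\delta_{L_0}$ of $f(L_0,0)\ge\frac12$ on $U_{L_0}$. As $g\le2$,
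$$f(T,i)-f(T,i')\ge\tfrac12\big(g(T,i)-g(T,i')\big)-4\delta_{L_0}>0 .$$

*From the chain to the legs.* Consider the path which runs through $(T,i),(T+1,i),\dots,(L,i)$ and then along $G_i$, and the corresponding path for $i'$. Define $\tilde f$ by placing, at each position, the larger of the two values of $f$ on the first path and the smaller on the second. Elsewhere let $\tilde f=f$. By the last inequality, nothing changes in the layer $V_T$.

Since $\tilde f$ is a permutation of $f$, it is centered and has the same norm. The total energy of the edges from the two paths to the centers and to the other roots is unchanged, and so is the energy of the edge $v_iv_{i'}$. For two parallel edges of the paths, convexity of $|\cdot|^p$ gives
$$|\max\{a,a'\}-\max\{b,b'\}|^p+|\min\{a,a'\}-\min\{b,b'\}|^p\le|a-b|^p+|a'-b'|^p .$$
Thus $Q_p(\tilde f)\le Q_p(f)$, and $\tilde f$ is also a second eigenvector.

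The functions $f$ and $\tilde f$ agree at $(T,i)$ and at all its neighbors, except possibly $(T+1,i)$. Both satisfy (1) at $(T,i)$, so they agree at $(T+1,i)$ too. Repeating this along the path gives $\tilde f(v_i)=f(v_i)$, that is,
$$f(v_i)\ge f(v_{i'}).$$
By Lemma 6.2, the indices of the positive legs form an $m$-set containing 0. If this set differed from $S_j$, there would be a negative leg $i\in S_j\setminus\{0\}$ and a positive leg $i'\notin S_j$, contradicting the last inequality. Hence the positive legs are those of $S_j$, and every optimal threshold separates them from the others. The legs cover at least 99% of the vertices for $K\ge100$, so the graph realizes the sequence.

*Size.* The graph has $(2mK+1)|U|\le d^cT$ vertices, integer weights and weighted degrees at most $d^c$. Lemma 5.1 turns it into an unweighted regular graph with the same clusterings. With $d,T\le cs$ this proves Theorem 5.2. For Theorem 5.1 the number $d$ is constant and $T\le r+c$. So the degree is constant and there are at most $cr$ vertices.

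*Jumps.* By Lemma 6.2, no second eigenvector with $p\in I'$ vanishes at a root. Hence the set of legs having the sign of $G_0$ is constant along any continuous choice of second eigenvectors. By compactness, this set equals $S_j$ for all second eigenvectors with $p$ close to $p_j$. If $S_j\ne S_{j+1}$, there is therefore no continuous choice on $(p_j,p_{j+1})$. This gives the $2^r-1$ jumps of Theorem 5.1. □

The results of Sections 4 and 5 are worst-case statements about exact minimizers, and the degree in Theorem 5.1 is a large constant depending on $I$. The competing partitions have nearly equal cut values. The examples are thus compatible with the good cuts that continuation finds in experiments. They show that the clustering itself can change exponentially often while the second eigenvalue varies in a Lipschitz way.
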